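# NECESSARY AND SUFFICIENT CONDITIONS OF EXTREMUM FOR POLYNOMIALS WITH BOUNDS INDEPENDENT OF THE DEGREE

Claude

*Autonomous unpublished manuscript*

V. N. Nefedov showed how to decide, from the real roots of a characteristic polynomial, whether a sum of two quasi-homogeneous forms in two variables has a local minimum at the origin. We give a single necessary and sufficient condition for any number of forms and variables. It is a finite version of the method of undetermined coefficients. For a polynomial with $s$ terms in $n$ variables, the degrees and orders in the test are at most $2^{8(n+s+3)^5}$, whatever the degree of the polynomial. No bound polynomial in $n+s$ is possible. For two variables we obtain an algorithm that decides every case from the real roots of the characteristic polynomials, and a sharp bound for the leading exponents of the test curves. Strict and constrained minima are also treated.

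## 1. INTRODUCTION

Let $p$ be a real polynomial in $n$ variables with $p(0)=0$. We ask whether $0$ is a point of local minimum. In [1], [2] Nefedov studies this question by decomposing $p$ into $A$-quasi-homogeneous forms, where $A\in\mathbb N^n$. His necessary and sufficient conditions differ in general. In [1, Section 6] he makes them coincide when $n=2$ and $p$ is a sum of two forms. For other polynomials he proposes substituting polynomials $x(t),y(t)$ with undetermined coefficients [1, Section 5]. Neither their degrees nor their leading exponents are bounded there, so the search has no stopping rule.

The question has long been known to be decidable, by quantifier elimination or, for $n=2$, by Puiseux expansions. Guo and Pham [3] treat isolated critical points, and Pham [4] gives a complete procedure for two variables. For $n=2$ one can also compute the topology of the curve $p=0$ in time polynomial in $d=\deg p$ [5]. Pham [6] gives conditions under which a Taylor polynomial determines the answer. The closest quantitative result is the curve selection lemma of Basu and Roy [7], which provides a test curve with a description of degree $d^{O(n)}$. All these methods depend on the degree or on a Łojasiewicz exponent. By contrast, the two-form criterion of [1] needs only roots, multiplicities, signs and parities, however large the exponents are.

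We show that a criterion of size independent of the degree exists for **every** polynomial in **any** number of variables, and we bound its size explicitly (Theorem 1 and Corollary 1). For $n=2$ and $s$ terms, the question is decided in $2^{O(s^6)}+O(s^2\log d)$ operations once the real roots of the characteristic polynomials are given (Theorem 2). Theorem 3 settles the choice of leading exponents left open in [1, Section 5]. Theorem 4 covers strict minima and constraints. The general constants are large, and we make no claim of practical efficiency.

Estimates independent of the degree go back to Khovanskii [8]. Gabrielov obtained them for multiplicities, Łojasiewicz exponents and closures away from the coordinate hyperplanes [9], [10]. He also showed that the statement about closures fails without this restriction [11]. Our point lies on all the coordinate hyperplanes. Elimination theorems for valued fields with analytic structure [12] suggest that some criterion independent of the degree should exist, but they supply no bound and are not used here.

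The main step is to show that the quasi-degrees of the terms can be replaced by bounded integers without changing the answer. For this we combine Khovanskii's theorem with the iterated Dirichlet approximation of Frank and Tardos [13].

## 2. PROBLEM STATEMENT. THE MAIN THEOREM

Let $n\ge2$, $\mathbb N=\{1,2,\dots\}$, $\mathbb R^*=\mathbb R\setminus\{0\}$, and
$$p(x)=\sum_{j=1}^s a_jx^{k_j},\qquad a_j\in\mathbb R^*,\quad k_j\in\mathbb Z_{\ge0}^n\setminus\{0\}.$$
We write $\|\cdot\|$ for the maximum norm, $|u|^2=\sum u_i^2$, and $\mathbf 1=(1,\dots,1)$. Throughout,
$$m=n+s+3,\qquad C=2^{8m^2},\qquad N=C^{m^2},\qquad D=N^m=2^{8m^5}.$$

For $A\in\mathbb N^n$ let $B^A=(\langle A,k_1\rangle,\dots,\langle A,k_s\rangle)$ be the vector of quasi-degrees. The terms of least quasi-degree make up the *main form* $\varphi^A$. For $c\in(\mathbb R^*)^n$ and $b\in\mathbb N^s$ put
$$F_{c,b}(t,u)=\sum_{j=1}^s a_jc^{k_j}\,t^{b_j}(\mathbf 1+u)^{k_j}.\tag{2.1}$$
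On a curve
$$x_i(t)=c_it^{\nu A_i}(1+u_i(t)),\qquad \nu\in\mathbb N,\quad u_i(0)=0,\tag{2.2}$$
we have $p(x(t))=F_{c,\nu B^A}(t,u(t))$. Consider the following condition.

**(C1)$_{A,c}$** There is a curve (2.2), with polynomials $u_i$, such that $p(x(t))<0$ for all small $t>0$.

By the curve selection lemma [14, Proposition 8.1.13], each point in the closure of a semialgebraic set is the initial point of an analytic arc entering that set. Apply this to $\{p<0,\ x_1\cdots x_n\ne0\}$ and truncate the arc. It follows that *$0$ is not a point of local minimum if and only if* (C1)$_{A,c}$ *holds for some $A,c$* (compare [1, Assertion 8]). Rescaling $t$ shows that (C1)$_{A,c}$ is unchanged under $c_i\mapsto\lambda^{A_i}c_i$, $\lambda>0$. So it suffices to consider $c_1=\pm1$.

**Example 1.** The polynomial $(y-x-xy)^2-x^{2h}$, $h\ge3$, has seven terms and is negative on $y=x/(1-x)$, $x\neq0$. Suppose it is negative along a polynomial curve (2.2). Then $x(t)$ and $y(t)$ have the same order $e$, and the nonzero polynomial $(1-x)(1+y)-1$ has order at least $he$. Hence $\deg u_1+\deg u_2\ge h-2$.

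Thus the curves in (C1) admit no degree bound in terms of $n$ and $s$. To obtain one, we must also change the quasi-degrees. For $\beta,\beta'\in\mathbb Q^r$ write $\beta\sim_H\beta'$ if
$$\operatorname{sign}\langle\delta,\beta\rangle=\operatorname{sign}\langle\delta,\beta'\rangle\quad\text{for all }\delta\in\mathbb Z^r,\ \|\delta\|\le H.$$
For $H=N$ we write $\beta\sim\beta'$ and call the vectors *equivalent*. In Example 1, with $A=(1,1)$, the vectors $B^A=(2,2,2,3,3,4,2h)$ are equivalent for all $h>8N$.

**(C2)$_{A,c}$** There are a vector $b\in\mathbb N^s$ with $b\sim B^A$, $\|b\|\le D$, and polynomials $u_i$ with $u_i(0)=0$, $\deg u_i\le D$, such that
$$F_{c,b}(t,u(t))=gt^\sigma+o(t^\sigma),\qquad g<0,\quad\sigma\le D.$$

**Theorem 1.** For all $A\in\mathbb N^n$ and $c\in(\mathbb R^*)^n$, the conditions (C1)$_{A,c}$ and (C2)$_{A,c}$ are equivalent. When they hold, one can take $\nu\le N^2$ in (C1)$_{A,c}$. In particular, $0$ is a point of local minimum of $p$ if and only if (C2)$_{A,c}$ fails for all $A,c$.

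The proof occupies Sections 3–5.

## 3. DENOMINATORS OF SOLUTIONS OF SYSTEMS WITH FEW MONOMIALS

Let $K$ be the field of convergent real Puiseux series in $t$, ordered by the sign for small $t>0$. It is real closed. Let $K_0$ be the subfield of series with integer exponents. The least exponent of $v\in K$ is denoted by $\operatorname{ord}v$, with $\operatorname{ord}0=\infty$. A vector is *infinitesimal* if all its coordinates have positive order. Its *denominator* is the least common denominator of all exponents occurring in it.

We use two standard facts, valid over $K$.

* A continuous semialgebraic function attains its extrema on a nonempty closed bounded semialgebraic set [14, Theorem 2.5.8].
* The critical values of a smooth semialgebraic map into $K^h$ form a semialgebraic set of dimension less than $h$ (Sard's theorem, [14, Theorem 9.6.2]). In particular, a nonzero polynomial vanishes on them.

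**Lemma 1** (Khovanskii [8, §1.4]). Consider $h$ equations in $\xi\in\mathbb R^h$, each polynomial of degree at most $e$ in the functions $\exp L_j(\xi)$, $\cos L_j'(\xi)$, $\sin L_j'(\xi)$, $j=1,\dots,m$, where $L_j,L_j'$ are real linear forms. The number of nondegenerate solutions in the region where all $|L_j'(\xi)|<\pi/2$ is at most $e^h(he+m+1)^{2m}2^{2m^2}$.

Here and below, a solution is *nondegenerate* if the Jacobian determinant does not vanish at it.

**Assertion 1.** Let $W\in\mathbb N$. Consider $n+1$ equations in $(x,y)$ with coefficients in $K_0$. Suppose that they are polynomial of degree at most $m$ in a common list of at most $m$ monomials $x^ky^w$, where $k\in\mathbb Z^n$, $w\in\mathbb Z$, $|w|\le W$. Let $(x,y)\in K^n\times K$ be a nondegenerate solution with $x-\mathbf 1$ infinitesimal and $y\ne0$. Then its denominator $q$ is at most $CW$.

**Proof.** Write $(x,y)=(X(\tau),Y(\tau))$ with $\tau=t^{1/q}$. By the minimality of $q$, the $q$ conjugates $(X(\zeta\tau),Y(\zeta\tau))$, $\zeta^q=1$, are distinct. All are nondegenerate solutions, because the coefficients depend only on $\tau^q$. Fixing a small real $\tau>0$, we obtain a numerical system with $q$ distinct nondegenerate complex solutions, in which $y\ne0$ and $x$ is as close to $\mathbf 1$ as we wish.

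Put $x_i=\exp v_i$ and $y=\exp(\xi+\mathrm i\theta)$, $0\le\theta<2\pi$. We may assume that $|\langle k,\operatorname{Im}v\rangle|<\pi/4$ at these solutions for every monomial in the list. Divide $[0,2\pi)$ into $4W$ equal intervals, and let $\theta_0$ be the midpoint of one of them. Then
$$x^ky^w=\exp(\mathrm iw\theta_0)\,\exp L\,(\cos L'+\mathrm i\sin L'),$$
$$L=\langle k,\operatorname{Re}v\rangle+w\xi,\qquad L'=\langle k,\operatorname{Im}v\rangle+w(\theta-\theta_0).$$
At those of our solutions for which $\theta$ lies in this interval, $|L'|<\pi/2$.

Taking real and imaginary parts gives a system as in Lemma 1 in the unknowns $\operatorname{Re}v,\operatorname{Im}v,\xi,\theta-\theta_0$, with $h=2n+2\le2m$ and $e=2m$. Nondegeneracy is preserved, since the real Jacobian is the squared modulus of the complex one. As $10m^3\le4^m$ for $m\ge6$,
$$q\le4W(10m^3)^{2m}2^{2m^2}\le4W\,2^{6m^2}\le CW.\qquad\square$$

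## 4. REPLACEMENT OF THE QUASI-DEGREES BY BOUNDED INTEGERS

Let $r\in\{s+2,s+3\}$, $l\le s$, and $T=(T_1,\dots,T_r)$. Put $f_0(x,T)=T_r-|x-\mathbf 1|^2$. Let $f_1,\dots,f_l$ be arbitrary real linear combinations of
$$T_1x^{k_1},\ \dots,\ T_sx^{k_s},\ T_{s+1},\ \dots,\ T_{r-1}.$$
For $\beta\in\mathbb Q^r$ put $\chi(\beta)=1$ if $\beta_r>0$ and the system
$$f_i(x,t^{\beta_1},\dots,t^{\beta_r})>0,\qquad i=0,\dots,l,\tag{4.1}$$
has a solution $x\in K^n$. Otherwise put $\chi(\beta)=0$.

**Assertion 2.** The following hold.

1) $\chi(\lambda\beta)=\chi(\beta)$ for all rational $\lambda>0$.

2) If $\alpha\in\mathbb Z^r$, $e\in\mathbb Q^r$ and $\|e\|<1/C$, then $\chi(\alpha+\lambda e)=\chi(\alpha+e)$ for all rational $\lambda\in(0,1]$.

3) If $\beta\in\mathbb Z^r$ and $\chi(\beta)=1$, then (4.1) has a solution with denominator at most $C$.

**Proof.** 1) The substitution $t\mapsto t^\lambda$ is an automorphism of the ordered field $K$.

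2) The sign of $\alpha_r+\lambda e_r$ is constant for $\lambda\in(0,1]$. We may assume that it is positive and that $e\ne0$. Write $e=w/Q$ with $w\in\mathbb Z^r$, $Q\in\mathbb N$, and put $W=\|w\|$.

Suppose that $\chi(\alpha+\lambda_1e)=1$ and $\chi(\alpha+\lambda_2e)=0$ for some rational $\lambda_1,\lambda_2\in(0,1]$. Let $J\subset K$ be the closed interval with endpoints $y_1=t^{\lambda_1/Q}$ and $y_2=t^{\lambda_2/Q}$. Every $y\in J$ is positive and satisfies
$$0<\operatorname{ord}y\le\frac1Q<\frac1{CW}.\tag{4.2}$$
We shall find a point of $J$ that contradicts Assertion 1.

Substitute $T_j=t^{\alpha_j}y^{w_j}$ in the $f_i$, and put $\Phi(x,y)=f_0f_1\cdots f_l$. For $y\in J$ the element $T_r$ is infinitesimal, so $f_0\ge0$ implies that $x-\mathbf 1$ is infinitesimal. All the $f_i$ are positive at some point $(x^1,y_1)$, and there is no such point with $y=y_2$.

Consider the map
$$G(x,y)=\Big(\Phi-\sum_ix_i\Phi_{x_i},\ \Phi_{x_1},\dots,\Phi_{x_n}\Big),\qquad y>0.$$
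Fix an integer $M>\operatorname{ord}\Phi(x^1,y_1)$. No nonzero polynomial vanishes on all of $(t^M\mathbb R_{>0})^{n+1}$. Hence this set contains a point $\eta=(\eta_0,\dots,\eta_n)$ that is not a critical value of $G$. Put $\ell(x)=\eta_0+\sum_{i\ge1}\eta_ix_i$ and
$$Z=\{(x,y)\in K^n\times J:\ f_0\ge0,\dots,f_l\ge0,\ \Phi\ge\ell\}.$$
The set $Z$ is closed and bounded, and it contains $(x^1,y_1)$. On $Z$ we have $\ell>0$, so all the $f_i$ are strictly positive there.

Choose $(x^*,y^*)\in Z$ minimizing $|y-y_2|$. Then $y^*\ne y_2$. The function $\Phi(x,y^*)-\ell(x)$ is nonpositive near $x^*$. Indeed, otherwise all the inequalities defining $Z$ would be strict at some point $(x,y^*)$, and we could move $y^*$ towards $y_2$. Since this function is nonnegative at $x^*$, it vanishes there together with its gradient. This means that $G(x^*,y^*)=\eta$.

Thus $(x^*,y^*)$ is a nondegenerate solution of
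$$\Phi-\sum_ix_i\Phi_{x_i}=\eta_0,\qquad x_i\Phi_{x_i}=\eta_ix_i,\quad i=1,\dots,n.$$
These equations have coefficients in $K_0$. They have degree at most $l+2\le m$ in the $n+r\le m$ monomials $x_i$, $x^{k_j}y^{w_j}$ $(j\le s)$, $y^{w_j}$ $(j>s)$, since $x_i\,\partial/\partial x_i$ multiplies each monomial by a constant. By Assertion 1, $\operatorname{ord}y^*$ is a fraction with denominator at most $CW$. This contradicts (4.2).

3) Let $\Phi(x)$ be the product of the left-hand sides of (4.1), and let $x^1$ be a solution. As above, take an integer $M>\operatorname{ord}\Phi(x^1)$ and a point $\eta\in(t^M\mathbb R_{>0})^n$ that is not a critical value of $\nabla\Phi$. The maximum of $\Phi-\sum\eta_ix_i$ on $\{f_0\ge0,\dots,f_l\ge0\}$ is positive. It is therefore attained at a solution $x^*$ of (4.1), and $\nabla\Phi(x^*)=\eta$. Apply Assertion 1, with $W=1$, to the equations $x_i\Phi_{x_i}=\eta_ix_i$ and $y=1$. $\square$

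The next proof uses the approximation scheme of [13].

**Assertion 3.** Every function $\chi:\mathbb Q^r\to\{0,1\}$ with properties 1) and 2) takes equal values at equivalent vectors.

**Proof.** Put $\Lambda=C^{r+2}$. Since $r+2\le m$, we have $\Lambda^r\le N$. We prove the following by induction on $h$, for all such functions at once: if $\beta$ has at most $h$ nonzero coordinates and $\beta\sim_{\Lambda^h}\beta'$, then $\chi(\beta)=\chi(\beta')$.

If $\beta=0$, then $\beta'=0$. Otherwise choose $i$ and $\varepsilon=\pm1$ with $\varepsilon\beta_i=\|\beta\|$. Then also $\varepsilon\beta_i'=\|\beta'\|>0$. By 1) we may assume that $\varepsilon\beta_i=\varepsilon\beta_i'=1$.

Dirichlet's theorem gives an integer $q$ with $1\le q\le C^r$ and a vector $\alpha\in\mathbb Z^r$ such that $e=q\beta-\alpha$ satisfies $\|e\|<1/C$. Then $\|\alpha\|\le q$. Also, $e_j=0$ whenever $\beta_j$ is an integer, so $e$ has at most $h-1$ nonzero coordinates. Put $e'=q\beta'-\alpha$. The identities
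$$\langle\delta,e\rangle=q\langle\delta,\beta\rangle-\varepsilon\langle\delta,\alpha\rangle\beta_i,\qquad
1\pm Ce_j=\varepsilon\beta_i\pm C(q\beta_j-\varepsilon\alpha_j\beta_i)$$
hold also for $e',\beta'$. For $\delta\in\mathbb Z^r$, their right-hand sides are integer linear forms in $\beta$. The coefficients are bounded by $(r+1)q\|\delta\|\le\Lambda\|\delta\|$ and $1+2Cq\le\Lambda$, respectively. Hence $e\sim_{\Lambda^{h-1}}e'$ and $\|e'\|<1/C$.

Define $\chi_1(v)$ as the value of $\chi(\alpha+\lambda v)$ for small rational $\lambda>0$. This is well defined by 2), and it has property 1). It also has property 2). Indeed, let $\gamma\in\mathbb Z^r$, $\|v\|<1/C$ and $\lambda\in(0,1]$. For a large integer $M$,
$$\chi_1(\gamma+\lambda v)=\chi(M\alpha+\gamma+\lambda v)=\chi(M\alpha+\gamma+v)=\chi_1(\gamma+v).$$
The induction hypothesis, applied to $\chi_1$, now gives
$$\chi(\beta)=\chi(\alpha+e)=\chi_1(e)=\chi_1(e')=\chi(\alpha+e')=\chi(\beta').\qquad\square$$

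We also need the following standard fact (compare [13]).

**Assertion 4.** Every $B\in\mathbb N^s$ is equivalent to some $b\in\mathbb N^s$ with $\|b\|\le N^s$.

**Proof.** Consider the cone of all $\beta\in\mathbb R^s$ such that $\langle\delta,\beta\rangle\ge0$ for every $\delta\in\mathbb Z^s$ with $\|\delta\|\le N$ and $\langle\delta,B\rangle\ge0$. It lies in the nonnegative orthant. By Cramer's rule, its extreme rays have integer generators of norm at most $(s-1)!\,N^{s-1}$.

Write $B$ as a combination, with positive coefficients, of at most $s$ of these generators, and let $b$ be their sum. For each $\delta$ as above, $\langle\delta,b\rangle\ge0$, with equality exactly when $\langle\delta,B\rangle=0$. So $b\sim B$, and in particular $b\in\mathbb N^s$. Finally, $\|b\|\le s!\,N^{s-1}\le N^s$. $\square$

## 5. THE METHOD OF UNDETERMINED COEFFICIENTS IN FINITE FORM

For $b\in\mathbb N^s$ put $\sigma_b=Ns\|b\|+1$, and consider one more condition.

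**(C3)$_{c,b}$** There is an infinitesimal $u\in K^n$ with $F_{c,b}(t,u)<0$.

**Assertion 5.** The following hold.

1) If $b\sim b'$, then (C3)$_{c,b}$ and (C3)$_{c,b'}$ are equivalent.

2) Condition (C3)$_{c,b}$ holds if and only if the following system is solvable in $K^n$:
$$|u|^2<t,\qquad F_{c,2Nb}(t,u)<-t^{\kappa},\qquad\text{where }\kappa=2N\sigma_b.\tag{5.1}$$

3) If (C3)$_{c,b}$ holds, there are $\nu\le N^2$ and polynomials $u_i$ with $u_i(0)=0$ and $\deg u_i\le\nu\sigma_b$ such that $F_{c,\nu b}(t,u(t))$ has order at most $\nu\sigma_b$ and a negative lowest coefficient.

**Proof.** In Section 4 take $r=s+2$, $l=1$, $x=\mathbf 1+u$, and
$$f_1=-\sum_ja_jc^{k_j}T_jx^{k_j}-T_{s+1}.$$
Condition (C3)$_{c,b}$ says that $\chi(b,\sigma,\rho)=1$ for some $\sigma$ and some $\rho>0$. This equality persists when $\sigma$ is increased or $\rho>0$ is decreased.

Let $\sigma\ge\sigma_b$ and $0<\rho<1/N$, and let $(\delta,\delta',\delta'')$ be an integer vector of norm at most $N$. The sign of $\langle\delta,b\rangle+\delta'\sigma+\delta''\rho$ is that of the first nonzero number among $\delta'$, $\langle\delta,b\rangle$, $\delta''$. So the equivalence class of $(b,\sigma,\rho)$ depends only on the class of $b$.

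Assertion 3 now gives 1). It also shows that (C3)$_{c,b}$ is equivalent to $\chi(b,\sigma_b,1/(2N))=1$. Multiplying this vector by $2N$ gives 2).

By part 3) of Assertion 2, a solvable system (5.1) has a solution with denominator $q\le C$. Replace $t$ by $t^q$ and put $\nu=2Nq\le N^2$. We obtain power series $u_i$ without constant terms such that $F_{c,\nu b}(t,u)<-t^{\nu\sigma_b}$. Deleting their terms of degree greater than $\nu\sigma_b$ does not affect the left-hand side up to that degree. This proves 3). $\square$

**Proof of Theorem 1.** Replacing $t$ by $t^{1/\nu}$ shows that (C1)$_{A,c}$ implies (C3)$_{c,B^A}$. Part 3) of Assertion 5 gives the converse, with $\nu\le N^2$.

If (C2)$_{A,c}$ holds with a vector $b$, then (C3)$_{c,b}$ holds. By part 1), so does (C3)$_{c,B^A}$.

Conversely, assume (C3)$_{c,B^A}$. By Assertion 4, choose $b\sim B^A$ with $\|b\|\le N^s$. Then (C3)$_{c,b}$ holds. Part 3) yields (C2)$_{A,c}$ with the vector $\nu b$, because
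$$\|\nu b\|\le\nu\sigma_b\le N^2(sN^{s+1}+1)\le N^{s+4}\le D.\qquad\square$$

The undetermined coefficients can be eliminated once and for all. By a *formula* we mean a Boolean combination of polynomial inequalities with integer coefficients.

**Corollary 1.** Given only $n$ and $s$, one can compute in $2^{m^{O(1)}}$ arithmetic operations formulas $\Psi_b$, for $b\in\mathbb N^s$ with $\|b\|\le N^s$, of total size and degree $2^{m^{O(1)}}$, with the following property. For all $p,A,c$, and every such $b$ equivalent to $B^A$,
$$\text{(C1)}_{A,c}\iff\Psi_b(a_1c^{k_1},\dots,a_sc^{k_s};\,k_1,\dots,k_s).$$

**Proof.** Let $\widehat F$ consist of the terms of $F_{c,2Nb}$ of degree at most $2\kappa$ in $u$. If $|u|^2<t$, the omitted terms have order greater than $\kappa$. Hence (5.1) implies
$$|u|^2<t,\qquad2\widehat F(t,u)+t^\kappa<0.\tag{5.2}$$
In turn, (5.2) implies $F_{c,2Nb}(t,u)<0$. So (C3)$_{c,b}$ is equivalent to the solvability of (5.2) in $K^n$. By the Tarski–Seidenberg theorem, this is the following statement over $\mathbb R$:
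$$\exists t_0>0\ \ \forall t\in(0,t_0)\ \ \exists u\in\mathbb R^n:\ (5.2).$$

Binomial coefficients are polynomials in their upper argument. Therefore $\widehat F$ is a polynomial over $\mathbb Q$, of degree $O(D)$, in $t$, $u$, the numbers $a_jc^{k_j}$ and the coordinates of the $k_j$. This polynomial depends only on $n,s,b$.

For a bounded number of polynomials of degree $O(D)$, quantifier blocks of sizes $1,1,n$, and $f$ free variables, quantifier elimination has cost and output size $D^{O(nf)}$, and output degree $D^{O(n)}$ [15, Theorem 14.16]. Here $f=(n+1)s$, and there are $N^{s^2}$ vectors $b$. $\square$

**Remark 1.** Thus $0$ is not a point of local minimum exactly when, for some $b$ in a fixed finite list, two systems are consistent. The first is the linear system $A>0$, $B^A\sim b$. The second is $\Psi_b$ with $c_1=\pm1$. It has $n-1$ nonzero unknowns, and its polynomials have $2^{m^{O(1)}}$ terms. A global problem in $n-1$ variables cannot be avoided, since a homogeneous $p$ has a local minimum at $0$ if and only if $p(\pm1,c_2,\dots,c_n)\ge0$ everywhere.

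**Example 2.** The bounds of Theorem 1 cannot be made polynomial in $n+s$. Put $v_1=x_1$ and $v_i=x_i/x_1-1$ for $i\ge2$. The polynomial
$$p=x_1^4\Big[\sum_{i=2}^n(v_i^2-v_{i-1})^2-x_1^4\Big]$$
has at most $10n$ terms. Let $A=c=\mathbf 1$. The curve $v_i=t^{2^{n-i}}$ shows that (C1)$_{A,c}$ holds. On any curve (2.2) with $p<0$ we have $|v_i^2-v_{i-1}|<x_1^2$. Hence $\operatorname{ord}v_i=2^{1-i}\nu$, and $2^{n-1}$ divides $\nu$.

The coordinates of $B^A$ take the values $4,5,6,8$, so every integer vector $b\sim B^A$ has the form $\nu B^A$ with $\nu\in\mathbb N$. Consequently, (C2)$_{A,c}$ requires $\|b\|\ge2^{n-1}$.

## 6. THE CASE OF TWO VARIABLES AND AN ARBITRARY NUMBER OF FORMS

Let $n=2$, with variables $x,y$. A main form $\varphi^A$, $A\in\mathbb N^2$, is either a single *corner term* or corresponds to a *side* of the Newton polyhedron. For a side put
$$R_A=\{(\varepsilon,y_0):\ \varepsilon=\pm1,\ y_0\in\mathbb R^*,\ \varphi^A(\varepsilon,y_0)=0\}.$$
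For coprime $A_1,A_2$, these points are given by $y_0^{A_1}=u_0\varepsilon^{A_2}$, where $u_0$ runs over the real roots of the characteristic polynomial of [1]. As in [1], we regard root finding in one variable as available, and take the sets $R_A$ as given.

**Algorithm 1**

**Step 1.** If some corner term has a negative coefficient or an odd exponent, answer "no local minimum" and stop.

**Step 2.** For each side, with normal $A$, find by enumeration a vector $b\in\mathbb N^s$ with $b\sim B^A$ and $\|b\|\le N^s$.

**Step 3.** For each side and each $c\in R_A$, evaluate $\Psi_b$. If some value is true, answer "no local minimum". Otherwise answer "local minimum".

**Theorem 2.** Algorithm 1 is correct for every polynomial $p(x,y)$ with $p(0,0)=0$. If $p$ has $s$ terms and degree $d$, it uses $2^{O(s^6)}+O(s^2\log d)$ arithmetic operations and comparisons of real numbers.

**Proof.** If the algorithm stops at Step 1, then $\varphi^A(c)<0$ for some $A,c$, and (C1)$_{A,c}$ holds with $u=0$. A negative answer at Step 3 is correct by Corollary 1.

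Suppose that Step 1 is passed and $0$ is not a point of local minimum. Choose $A,c$ with $c_1=\pm1$ satisfying (C1)$_{A,c}$. Then $\varphi^A(c)\le0$, so $A$ is normal to a side. If $\varphi^A(c)=0$, then $c\in R_A$ and Step 3 detects it.

Let $\varphi^A(c)<0$. The polynomial $\varphi^A(c_1,y)$ is positive for large $|y|$, since its leading term is a corner term. It therefore has a root $y_0\ne0$ that is an endpoint of an interval on which it is negative. Put $c'=(c_1,y_0)\in R_A$ and $B_0=\min_jB_j^A$. Then
$$F_{c',B^A}(t,(0,u_2))=t^{B_0}\big[\varphi^A(c_1,y_0(1+u_2))+O(t)\big].$$
This is negative for $u_2=\pm t^\rho$, with a suitable sign and a small rational $\rho>0$. Hence (C1)$_{A,c'}$ holds, and Step 3 detects $c'$.

There are fewer than $s$ sides. For each, Step 2 examines at most $N^{s^2}(2N+1)^s=2^{O(s^6)}$ pairs $(b,\delta)$. By Descartes' rule, the sets $R_A$ contain at most $4s$ points in total. At each point, the numbers $a_jc^{k_j}$ cost $O(s\log d)$ operations by repeated squaring. Constructing and evaluating $\Psi_b$ costs $D^{O(s)}=2^{O(s^6)}$. $\square$

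Example 6 of [1] shows that $\nu=1$ does not always suffice in (2.2). For two variables we can give the exact bound.

**Theorem 3.** Let $p(x,y)$ be a polynomial or a convergent power series, and let $\varphi^A\ge0$. Let $c\in(\mathbb R^*)^2$, and let $c_2$ be a root of $\varphi^A(c_1,\cdot)$ of multiplicity $2h\ge2$. If (C1)$_{A,c}$ holds, then it holds with $u_1=0$ and $\nu\le h$. This bound is attained for every $h$.

**Proof.** An analytic change of parameter makes $u_1=0$. Therefore
$$H(t,u)=t^{-B_0}p\big(c_1t^{A_1},c_2t^{A_2}(1+u)\big)$$
is negative at some infinitesimal $u\in K$. Here $B_0$ is the quasi-degree of $\varphi^A$.

By the Weierstrass preparation theorem, $H=EP$ with $E(0,0)>0$, where $P$ is a monic polynomial in $u$ with real analytic coefficients and $P(0,u)=u^{2h}$. So $P<0$ on an interval $(u',u'')\subset K$ whose endpoints are infinitesimal roots of $P$. It suffices to find a point of this interval with denominator $\nu\le h$. We then replace $t$ by $t^\nu$ and truncate.

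A root with denominator $q$ has $q$ distinct conjugates, all roots of $P$. If $u'$ and $u''$ are not conjugate, one of them therefore has denominator at most $h$. Take $u'+t^M$ or $u''-t^M$ accordingly, with $M$ a large integer.

Otherwise $u'=U(\tau)$ and $u''=U(\zeta\tau)$, where $q\le2h$ is the denominator of $u'$, $\tau=t^{1/q}$, and $\zeta^q=1$. Both series are real, so $\zeta^{2i}=1$ for every exponent $i$ occurring in $U$. These exponents and $q$ have greatest common divisor $1$, so $\zeta^2=1$. Since $u'\ne u''$, we have $\zeta=-1$, and $q$ is even. The midpoint $(u'+u'')/2$ is a series in $\tau^2$, so its denominator is at most $q/2\le h$.

For sharpness, take
$$p=\big((y-x)^h-x^{h+1}\big)^2-x^{2h+4},\qquad A=c=(1,1).$$
Here $\varphi^A=(y-x)^{2h}$, and $p<0$ on the curve $x=t^h$, $y=t^h+t^{h+1}$. On any curve (2.2) with $p<0$ we have $h\operatorname{ord}(y-x)=(h+1)\nu$, so $h$ divides $\nu$. $\square$

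In particular, $\nu=1$ always suffices at a double root. For a polynomial with $s$ terms, Descartes' rule gives $h\le(s-1)/2$.

## 7. THE CASE OF STRICT AND CONSTRAINED MINIMA

Let $p_1,\dots,p_l$ be nonzero polynomials that vanish at $0$ and have $s$ terms in total. Write $p_i=\sum_{j\in J_i}a_jx^{k_j}$, where the $J_i$ partition $\{1,\dots,s\}$. Consider the system
$$p_i<0\quad(i\le l'),\qquad p_i\le0\quad(i>l'),\qquad x\in(\mathbb R^*)^n.\tag{7.1}$$
Deciding whether $0$ is a local minimum, strict or not, under polynomial equations and inequalities reduces to deciding whether $0$ is a limit of solutions of such systems. To see this, drop the inactive constraints, write each equation as two inequalities, and consider separately each set of vanishing coordinates. If only one variable remains, add a dummy one.

Let $F^i_{c,b}$ be the part of the sum (2.1) with $j\in J_i$.

**(C4)$_{c,b}$** There is an infinitesimal $u\in K^n$ with $F^i_{c,b}(t,u)<0$ for $i\le l'$ and $F^i_{c,b}(t,u)\le0$ for $i>l'$.

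By the curve selection lemma, $0$ is a limit of solutions of (7.1) if and only if (C4)$_{c,B^A}$ holds for some $A,c$.

**Theorem 4.** Condition (C4)$_{c,b}$ is unchanged when $b\in\mathbb N^s$ is replaced by an equivalent vector. For $\|b\|\le N^s$ it is expressed by a formula in the $a_jc^{k_j}$ and $k_j$, with the bounds of Corollary 1. This formula depends only on $n,s,b,l'$ and the partition.

**Proof.** In Section 4 take $r=s+3$ and
$$f_i=-\sum_{j\in J_i}a_jc^{k_j}T_jx^{k_j}+\begin{cases}-T_{s+1},&i\le l',\\ \ \ T_{s+2},&i>l'.\end{cases}$$
We claim that (C4)$_{c,b}$ holds if and only if there are $\sigma$ and $\rho>0$ such that $\chi(b,\sigma,\omega,\rho)=1$ for all large $\omega$. Necessity is clear. For sufficiency, minimize $\max\{0,\ F^i_{c,b}\ (i>l')\}$ on the closed bounded set
$$|u|^2\le t^\rho,\qquad F^i_{c,b}\le-t^\sigma\quad(i\le l').$$
The minimum is less than $t^\omega$ for all large $\omega$, so it is zero.

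As before, $\sigma$ may be increased and $\rho$ decreased. Suppose that
$$\sigma\ge\sigma_b,\qquad\omega\ge(N+1)\sigma,\qquad0<\rho<1/N.\tag{7.2}$$
For integer coefficients of modulus at most $N$, the sign of $\langle\delta,b\rangle+\delta'\sigma+\delta''\omega+\delta'''\rho$ is that of the first nonzero number among $\delta''$, $\delta'$, $\langle\delta,b\rangle$, $\delta'''$. So the class of $(b,\sigma,\omega,\rho)$ depends only on the class of $b$. By Assertion 3, (C4)$_{c,b}$ is equivalent to $\chi=1$ at any one vector satisfying (7.2). This proves the first statement.

Put $\kappa=2N\sigma_b$ and $\kappa'=(N+1)(\kappa+1)$. Let $\widehat F^i$ be the truncation of $F^i_{c,2Nb}$ at degree $2\kappa'+2$ in $u$. For $|u|^2<t$, the omitted terms have order greater than $\kappa'+1$. Consider the system
$$|u|^2<t,\qquad2\widehat F^i+t^\kappa<0\ \ (i\le l'),\qquad\widehat F^i<t^{\kappa'+1}\ \ (i>l').$$
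It is solvable if $\chi(2Nb,\kappa,\kappa'+2,1)=1$, and its solvability implies $\chi(2Nb,\kappa+1,\kappa',1)=1$. Both vectors satisfy (7.2) after division by $2N$. So its solvability is equivalent to (C4)$_{c,b}$.

For $\|b\|\le N^s$ we have $\kappa'\le D$, and we eliminate the quantifiers as in Corollary 1. The presence of up to $s+1$ inequalities multiplies the cost by $(s+1)^{O(nf)}$ [15, Theorem 14.16], which preserves the bounds. $\square$
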